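# Learning rates of neural network estimators via monotone staircases

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given for the learning rate of Zhao and Yu for regularized least-square regression over univariate feed forward neural networks (FNNs). Each network is a difference of two monotone functions. Rounding these functions at the quantiles of the input distribution leaves finitely many cases, and Markov's inequality handles each case. No Vapnik-Chervonenkis (V-C) theory, symmetrization or Bernstein inequality is needed, and the resulting bound does not depend on the number of neurons. A scaling error in the original statement, which matters only when the coefficient bound is small, is also corrected.**

## I. Introduction

Let $\rho$ be a Borel probability measure on $X\times[-L,L]$, where $X=[-1,1]$. Let $z=(x,y)$ and $z_i=(x_i,y_i)$, $1\le i\le n$, be independent with law $\rho$. Write $\rho_X$ for the law of $x$, $\|\cdot\|$ for the norm of $L^2_{\rho_X}$, and $f_\rho(x)=E(y\mid x)$. The risk and the empirical risk are

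$$\varepsilon(f)=E(f(x)-y)^2,\qquad \varepsilon_n(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2,$$

so that $\varepsilon(f)-\varepsilon(f_\rho)=\|f-f_\rho\|^2$.

For an activation function $\sigma$ and a number $L_n\ge L$, Zhao and Yu [1] consider the hypothesis space

$$\mathcal H_m=\Big\{\sum_{j=0}^m c_j\sigma(a_jx+b_j):\ a_j,b_j,c_j\in\mathbb R,\ \sum_{j=0}^m|c_j|\le L_n\Big\}.$$

Their estimator $f_z$ minimizes

$$\varepsilon_n(f)+\lambda\sum_{j=0}^m c_j^2 \tag{1}$$

over $\mathcal H_m$. Since the minimum need not be attained, we allow $f_z$ to be any network within $L_n^2/n$ of the infimum.

Their main result, [1, Theorem 4], bounds $\varepsilon(f_z)-\varepsilon(f_\rho)$ with confidence $1-\delta$. Its proof estimates the V-C dimension of the neurons and converts it into covering numbers for products and sums. It then applies a uniform deviation inequality from [2], which rests on symmetrization, and Bernstein's inequality. One step is incomplete: [1, (24)] bounds the expectation of a supremum, but is used as a bound on the supremum itself. General results such as [2, Theorem 11.4] and [3, Theorem 1] give confidence bounds of a similar kind. They have other constants, and still require entropy estimates for the networks.

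The proof in this paper uses one counting lemma and one exponential moment, both proved in full. The underlying ideas have a long history.

- The counting lemma is the easy $L^1$ case of the entropy bound for monotone functions (see [4] and [5, Theorem 2.7.5]). Siegel and Xu [6] also split an activation into monotone parts in order to cover a class of neurons.
- Dominating a product by finitely many envelopes is Wald's device [7].
- The closest probabilistic argument is the Cramér-Chernoff analysis of finite classes by Mehta and Williamson [8]. Conditioning the exponential moment on $x$ appears, for example, in [9].
- Bounds governed by the outer coefficients rather than the number of neurons go back at least to Bartlett [10].

Our contribution is to combine these ideas with the explicit inequality of Lemma 2. That inequality treats the sample error and the approximation error together, and yields the constants $2$ and $56/3$ of [1] in one step.

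## II. Sigmoidal Functions and Monotone Differences

Let $\sigma_0(x)=1/(1+e^{-x})$. The operators of [1] are built from the function of Chen and Cao [11],

$$\Phi(x)=\tfrac12\big(\sigma_0(x+1)-\sigma_0(x-1)\big).$$

For $d\le k$ they are given by

$$I_{k,d}f(x)=\sum_{|j|\le k+d}\bar f_j\,\Phi(kx-j),$$

where $\bar f_j$ is the $\rho_X$-mean of $f$ on $[\frac{j'}{k+1},\frac{j'+1}{k+1}]$ and $j'=\max\{-k-1,\min\{j,k\}\}$. Our proof uses only the membership $I_{k,d}f_\rho\in\mathcal H_m$, which is the standing requirement of [1, Section III].

Define

$$\mathcal V=\{u-v:\ u,v:\mathbb R\to[0,1]\text{ non-decreasing}\}.$$

Throughout, we assume that $\sigma\in\mathcal V$. This clearly holds for $\Phi$ and for every non-decreasing sigmoidal function, including $\sigma_0$. It also holds for any $\sigma:\mathbb R\to[0,1]$ with the unimodal shape of [1, Lemma 2], because

$$\sigma(x)=\sigma(\min\{x,0\})-\big[\sigma(0)-\sigma(\max\{x,0\})\big].$$

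*Proposition 1:* $\mathcal H_m\subset L_n\mathcal V$. In particular, $|f|\le L_n$ for all $f\in\mathcal H_m$.

*Proof.* Write $\sigma=u-v=(1-v)-(1-u)$. The first form shows that $\sigma(ax+b)\in\mathcal V$ when $a\ge0$, and the second shows it when $a<0$. Since $\mathcal V$ is convex and $\mathcal V=-\mathcal V$, the claim follows. ∎

## III. Main Results

We allow any $0\le\lambda\le1/n$, which includes the value chosen in [1]. The penalty in (1) then lies between $0$ and $L_n^2/n$. Hence

$$\varepsilon_n(f_z)\le\varepsilon_n(g)+\frac{2L_n^2}{n}\qquad\text{for all }g\in\mathcal H_m. \tag{2}$$

Put $M_n=8L_n^2$ and

$$T(\epsilon)=\epsilon+8\left[\frac{24M_ne(m+1)}{\epsilon}\right]^{7(m+1)}\frac{128M_n^2}{n\epsilon}\,e^{-\frac{n\epsilon^2}{128M_n^2}}.$$

*Theorem 1:* Let $I_{k,d}f_\rho\in\mathcal H_m$ and $A=\|I_{k,d}f_\rho-f_\rho\|^2$. For any $\epsilon>0$ and $0<\delta<1$, with confidence $1-\delta$,

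$$\varepsilon(f_z)-\varepsilon(f_\rho)\le\frac{7M_n}{3n}\log\frac1\delta+2A+T(\epsilon). \tag{3}$$

If $\delta\ge e^{-\sqrt n}$, the first term on the right can be omitted.

*Remark 1:* The bound printed in [1, Theorem 4] is (3) with an extra term $1/n$, and with $7M_n^2$ in place of $7M_n$. Theorem 1 therefore gives the printed bound for all $\delta$ when $M_n\ge1$, and for all $M_n$ when $\delta\ge e^{-\sqrt n}$. Some restriction is unavoidable, since the printed bound is false for small $M_n$ (Remark 2). The form (3) is valid at every scale.

Theorem 1 follows from a sharper estimate, in which $m$ and $\epsilon$ do not appear.

*Theorem 2:* Fix $g\in\mathcal H_m$ and $0<\delta<1$. With confidence $1-\delta$,

$$\|f_z-f_\rho\|^2\le2\|g-f_\rho\|^2+\frac{56L_n^2}{3n}\Big(\log\frac1\delta+8\sqrt n\Big).$$

## IV. Preliminaries

The first lemma reduces $\mathcal V$ to finitely many cases.

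*Lemma 1:* Let $N\ge1$ be an integer. Then $\mathcal V$ is a union of at most $16^N$ classes $\mathcal C$, each of which has a step function $w_{\mathcal C}$ on $X$ such that

$$\int w_{\mathcal C}\,d\rho_X\le\frac4N,\qquad |f-\tilde f|\le w_{\mathcal C}\ \text{ on }X\ \text{ for all }f,\tilde f\in\mathcal C.$$

*Proof.* Put $t_0=-1$, $t_N=1$, and $t_j=\min\{t:\rho_X([-1,t])\ge j/N\}$ for $0<j<N$. Each open interval $(t_{j-1},t_j)$ has measure at most $1/N$, even if $\rho_X$ has atoms.

To a non-decreasing $u:\mathbb R\to[0,1]$ attach the *staircase* $p_j=\lfloor Nu(t_j)\rfloor$, $0\le j\le N$. Since $0\le p_0\le\dots\le p_N\le N$, there are at most $\binom{2N+1}{N}\le4^N$ staircases.

The value of $Nu$ lies in $[p_j,p_j+1]$ at $t_j$, and in $[p_{j-1},p_j+1]$ on $(t_{j-1},t_j)$. So two functions with the same staircase differ on $X$ by at most

$$\frac1N+\sum_{j=1}^N\frac{p_j-p_{j-1}}{N}\,\mathbf 1_{(t_{j-1},t_j)},$$

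whose integral is at most $2/N$. Now classify $f=u-v$ by the staircases of $u$ and $v$, and add the two bounds. ∎

The second lemma compares two fixed functions.

*Lemma 2:* Suppose that $|y|\le1$, and let $f,g:X\to[-1,1]$ be measurable. Define

$$W_f(z)=\exp\left\{\frac{(g(x)-y)^2-(f(x)-y)^2}{14}\right\}.$$

Then

$$E\,W_f\le1-\frac3{56}\big(\|f-f_\rho\|^2-2\|g-f_\rho\|^2\big).$$

*Proof.* Condition on $x$, and put $a=f(x)-f_\rho(x)$, $b=g(x)-f_\rho(x)$ and $\xi=y-f_\rho(x)$. Note that $|b|\le2$ and $|a-b|\le2$.

We use Hoeffding's bound $E(e^{t\xi}\mid x)\le e^{t^2/2}$ [12]. It holds because the logarithm of the left side vanishes at $t=0$ together with its derivative, while its second derivative is the variance of a law on an interval of length $2$, hence at most $1$. Since $14\log W_f=b^2-a^2+2(a-b)\xi$, we get $E(W_f\mid x)\le e^s$, where

$$s=\frac{b^2-a^2}{14}+\frac{(a-b)^2}{98}=\frac{(b-a)(3a+4b)}{49}=\frac{b^2}{12}-\frac{(6a+b)^2}{588}.$$

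The product form, with $|a-b|\le2$ and $2/49\le1/24$, gives

$$s+\frac{s^2}2\le s+\frac{(3a+4b)^2}{24\cdot49}=\frac{16b^2-9a^2}{168}.$$

The last form gives $s\le b^2/12\le1/3$. Thus $s_+=\max\{s,0\}$ satisfies $s_+^3\le b^2/108\le2b^2/168$. By Taylor's formula,

$$e^s\le1+s+\frac{s^2}2+s_+^3\le1-\frac3{56}(a^2-2b^2).$$

Integration over $x$ completes the proof. ∎

## V. Proofs of the Main Theorems

*Proof of Theorem 2.* After dividing $y$ and all networks by $L_n$, we may assume that $L_n=1$. Put

$$N=\lceil\sqrt n\,\rceil,\qquad r=\frac{56}{3n}\Big(\log\frac1\delta+8\sqrt n\Big).$$

Call $f\in\mathcal V$ *bad* if $\|f-f_\rho\|^2>2\|g-f_\rho\|^2+r$. In each class $\mathcal C$ of Lemma 1 that contains a bad function, fix one such function $f_{\mathcal C}$, and set

$$U_{\mathcal C}(z)=W_{f_{\mathcal C}}(z)+\tfrac12w_{\mathcal C}(x).$$

These choices do not depend on the sample. As a function of the value $f(x)\in[-1,1]$, $W_f$ has derivative at most $\frac27e^{2/7}<\frac12$ in absolute value. Lemmas 1 and 2 therefore give

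$$W_f\le U_{\mathcal C}\ \text{ for all }f\in\mathcal C,\qquad E\,U_{\mathcal C}\le1+\frac2N-\frac{3r}{56}.$$

Suppose that $f_z$ is bad. By Proposition 1 it lies in one of these classes $\mathcal C$, and by (2),

$$\prod_{i=1}^nU_{\mathcal C}(z_i)\ge\prod_{i=1}^nW_{f_z}(z_i)=e^{n(\varepsilon_n(g)-\varepsilon_n(f_z))/14}\ge e^{-1/7}.$$

For each fixed class, the product on the left has mean $(EU_{\mathcal C})^n$. Applying Markov's inequality and summing over the classes, we obtain

$$P\{f_z\text{ is bad}\}\le16^Ne^{1/7}\exp\Big\{\frac{2n}N-\frac{3nr}{56}\Big\}\le\delta.$$

The last step holds because $\sqrt n\le N\le2\sqrt n$ implies $N\log16+\frac17+\frac{2n}N\le8\sqrt n$. ∎

*Proof of Theorem 1.* Since $\|f_z-f_\rho\|^2\le4L_n^2<M_n$, we may assume that $\epsilon<M_n$. Put $\tau=M_n\sqrt{128/n}$. Then

$$T(\epsilon)\ge\epsilon+e^7\,\frac{\tau^2}{\epsilon}\,e^{-\epsilon^2/\tau^2}.$$

Either $\epsilon\ge2\tau$, or the second term exceeds $e^3\tau/2>2\tau$. In both cases,

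$$T(\epsilon)\ge2\tau\ge\frac{180L_n^2}{\sqrt n}\ge\frac{56L_n^2}{3n}\cdot9\sqrt n.$$

As $56L_n^2=7M_n$, both assertions follow from Theorem 2 with $g=I_{k,d}f_\rho$. ∎

The remaining remarks are not part of the proof. They explain why Theorem 1 is stated as it is. In each of them, $\sigma=\Phi$, $\rho_X$ is uniform, $m$ and $L_n$ are fixed, and $\epsilon=n^{-1/4}$, so that $T(\epsilon)\to0$. Recall that $\Phi$ is positive, even and strictly decreasing on $[0,\infty)$, with $\Phi(0)=0.231\ldots$.

*Remark 2:* The coefficient $7M_n^2$ fails for small $M_n$. Take $k=d=1$, $m=4$ and $L_n=L=1/100$. Let $y=\pm L$ with equal probabilities, independently of $x$. Then $f_\rho=0$, $A=0$, and [1] prescribes $\lambda=1/n$.

With probability $2^{-n}$, all $y_i$ equal $L$. In that case, writing $S=\sum|c_j|$, the objective (1) is at least $(L-\Phi(0)S)^2+S^2/(5n)$. For $n\ge2$ this is strictly decreasing on $[0,L]$, and almost surely its value at $S=L$ is attained only by $c_j=L/5$, $a_j=b_j=0$. So the minimizer is the constant $\Phi(0)L$, whose error exceeds $0.05L^2$. But for $\delta=e^{-n}<2^{-n}$, the printed bound tends to $7M_n^2/3<0.015L^2$.

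*Remark 3:* The last display in the proof of [1, Theorem 4] has the coefficient $56L^2$, where (3) has $56L_n^2$. That variant fails when $L_n/L$ is large. Take $k=d=1$, $m=4$, $L=1$ and $L_n=B\ge5$. Choose $\alpha>0$ with $B\Phi(\alpha)=1$, and put

$$h(x)=B\Phi(\alpha(x-1)),\qquad y=\min\{h(x),1\}.$$

Then $h$ and $I_{1,1}f_\rho$ belong to $\mathcal H_4$, and $A\le4$. For $\delta=e^{-n}$, the variant bound tends to at most $56/3+8<27$. Since $\alpha=O(\log B)$, we have $\|h\|\to\infty$ as $B\to\infty$. Fix $B$ with $\|h-f_\rho\|^2>27$.

Condition on the event that all $x_i\le0$, which has probability $2^{-n}$. On this event $y_i=h(x_i)$. Theorem 2, applied to the conditional law with $g=h$, gives $f_z\to h$ in $L^2[-1,0]$ in probability.

The set $\mathcal H_4$ is compact in $L^2[-1,1]$, because $\Phi(ax+b)\to0$ in that space as $|a|+|b|\to\infty$. Its elements are analytic, so they are determined by their restrictions to $[-1,0]$. Hence $f_z\to h$ in $L^2[-1,1]$ as well. The variant thus fails with probability at least $(1-o(1))2^{-n}>\delta$.

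*Remark 4:* In [1], the membership $I_{k,d}f_\rho\in\mathcal H_m$ is inferred from $2(k+d)\le m$. The coefficient constraint must also hold, and $L_n\ge(m+1)L$ suffices for that. It cannot be ignored. If $y\equiv L=L_n$, every network is at most $L/4$ and has error at least $9L^2/16$. Yet $A\to0$ as $d\to\infty$, since $\sum_j\Phi(x-j)$ telescopes to $1$.

## VI. Conclusion

Two results have been obtained.

1. The learning rate of [1], with its confidence term correctly scaled, follows from a count of staircases, one exponential moment and Markov's inequality (Theorem 1).

2. The same argument allows any comparison network, and replaces the complexity term $T(\epsilon)$ by $150L_n^2/\sqrt n$ for every number of neurons (Theorem 2).
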